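# Strongly coupled non-identical Goodwin oscillators: conditions for a common period, and arbitrary dynamics near zero-order degradation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Proskurnikov and Cao motivate their study of coupled Goodwin oscillators by the fact that circadian cells with different natural periods produce one rhythm. Their synchronization criterion, however, needs identical cells. For non-identical cells, general strong-coupling theory gives a small synchronization error, which does not imply periodic motion.

We prove a Poincaré–Bendixson theorem for such populations. Fix a nominal oscillator with a hyperbolic equilibrium, any number $n\ge3$ of reactions, and possibly saturating kinetics. Let the cells exchange their first species by linear diffusion. Their first reactions may differ widely within a fixed bounded equicontinuous family, provided that the average is near the nominal reaction. The other reactions must be near the nominal ones in every cell. If the graph has a small mixing time, every nonnegative solution tends to an equilibrium or to a periodic orbit on which all cells have the same least period. The tolerances do not depend on the number of cells or the initial state. They necessarily depend on the nominal cell. For an explicit oscillator with a small Michaelis constant $K$, changing one synthesis function by $O(K)$ in a small fraction of the cells lets the network approximate any prescribed smooth flow on a closed manifold, at all sufficiently large coupling strengths.

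## I. Introduction

The mammalian circadian pacemaker consists of many cellular clocks, whose natural periods differ by several hours. A standard model of one clock is Goodwin's oscillator [1], [2], a chain of reactions whose last product represses the first reaction. A basic question is why a coupled population of unequal oscillators of this kind should have a single period.

For *identical* cells, Hamadeh et al. [3] derived a synchronization criterion from incremental passivity. Proskurnikov and Cao [4] observed that Michaelis–Menten degradation makes the secant gains in this criterion infinite unless the solutions are bounded. They obtained bounds by saturating the coupling, and noted that the method remains confined to identical cells.

Less is known about non-identical cells. Bounds on the synchronization error appear in [5] and, for general partial-state coupling, in the blended dynamics theory of Lee and Shim [6]. The Goodwin cells synchronized in [7] differ only in their input gains. Maghenem, Panteley and Loría [8] do prove convergence to a periodic orbit. They assume that all variables are coupled, that the units are semipassive, and that the averaged system has an almost globally attracting nondegenerate cycle.

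A single cell obeys the Poincaré–Bendixson theorem of Mallet-Paret and Smith [9], and this property survives small perturbations of the same dimension; see [10]. These results do not transfer directly to a network. Species that are not exchanged equalize only at their own degradation rates, however strong the coupling. The synchronous subspace therefore need not be normally hyperbolic.

This paper has two main results. Theorem 1 concerns populations whose average first reaction, and whose individual later reactions, are close to those of a nominal cell with a hyperbolic equilibrium. The first reactions are drawn from a fixed bounded equicontinuous family. Under sufficiently fast diffusion, *every* nonnegative solution tends to an equilibrium or to one periodic orbit of the whole network. If the nominal equilibrium is unstable, almost every solution does the latter. The result is uniform in the population size, allows saturating kinetics, and assumes nothing about the number or hyperbolicity of the nominal cycles.

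Theorem 2 shows that no tolerance for the later reactions works for all nominal cells. Near zero-order degradation, populations of arbitrarily similar oscillators can approximate any smooth flow on a closed manifold, and increasing the coupling does not remove this behavior. Thus the large secant gains identified in [4] are a real obstruction to a common period.

## II. Goodwin's oscillator and its recurrent motions

For $v\in\mathbb R^N$ put $\operatorname{osc}v=\max_jv_j-\min_jv_j$. The upper right derivative is denoted by $D^+$.

### A. The model

A *Goodwin cell* is a system on $[0,\infty)^n$, $n\ge3$, of the form
$$\dot x_1=p(x_n)-f_1(x_1)+u,\qquad \dot x_i=g_{i-1}(x_{i-1})-f_i(x_i),\quad 2\le i\le n. \tag{1}$$
All functions are $C^1$ on $[0,\infty)$, with $p>0$, $g_i\ge0$, $f_i(0)=0$ and $f_i'>0$. On $(0,\infty)$ we require $p'<0<g_i'$. Any of the functions may be bounded.

We fix a *nominal* cell. Let $F$ be its vector field for $u=0$, and $\varphi_t$ its flow.

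**Assumption 1.** The field $F$ has an equilibrium $x^*$, and $DF(x^*)$ has no eigenvalue on the imaginary axis.

By monotonicity, $x^*$ is unique and positive.

### B. Sign changes and recurrence

For $v\in\mathbb R^n$ without zero entries, let $\chi(v)$ be the number of sign changes in $v_1,\dots,v_n,-v_1$. This number is odd. For any $v\neq0$, let $\chi^-(v)$ and $\chi^+(v)$ be the least and greatest values of $\chi$ near $v$. They are lower and upper semicontinuous, respectively. Call $v$ *regular* if they agree. A regular vector has $(v_1,v_2)\ne(0,0)$.

In the open orthant, variations and differences of nominal solutions solve linear systems with the sign pattern of $DF$. We use three facts from [9]. For the first two in this form, see [11, Lemmas 2.1, 2.2 and Proposition 2.12].

- **(F1)** A nonzero solution of such a linear system satisfies $\chi^+(v(t))\le\chi^-(v(s))$ for $s<t$.
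- **(F2)** Each forward transition matrix has an invariant splitting $W_1\oplus W_2\oplus\cdots$ into planes, followed by one line if $n$ is odd. The moduli of the eigenvalues decrease strictly from block to block. Nonzero vectors of $W_h\oplus\dots\oplus W_k$ satisfy $2h-1\le\chi^-\le\chi^+\le2k-1$.
- **(F3)** If an orbit has compact closure in the open orthant, each of its $\omega$- and $\alpha$-limit sets either contains an equilibrium or is a periodic orbit. (The time-reversed system is also a monotone cyclic feedback system.)

By (F1), a solution is regular at all times if it is periodic, or if $\chi^+$ is constant along it.

A *trap* of a compact invariant set $\mathcal C$ is a nonempty, proper, relatively open set $V\subset\mathcal C$ with the following property. For some $T>0$, we have $\varphi_t(\overline V)\subset V$ for all $t\in[T,2T]$, or for all $t\in[-2T,-T]$. Absence of traps is a form of Conley's chain transitivity [12]. The next lemma combines this notion with the planar projection method of [9]; compare the Morse decompositions in [13]. Put
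$$\Sigma=\{x:\ x_2=x_2^*,\ x_1>x_1^*\}.$$
On $\Sigma$ we have $\dot x_2>0$.

**Lemma 1.** Let Assumption 1 hold, and let $\mathcal C\subset(0,\infty)^n$ be nonempty, compact, invariant and without traps. Then either $\mathcal C=\{x^*\}$, or $\mathcal C$ consists of periodic orbits, each crossing $\Sigma$ once per least period. In the second case $(x_1,x_2)\neq(x_1^*,x_2^*)$ on $\mathcal C$.

*Proof. Step 1: local estimates.* Let $\Gamma\subset\mathcal C$ be a periodic orbit or $\{x^*\}$. We attach an integer $\kappa$ to it.

If $\Gamma$ is periodic, its velocity lies in one block $W_h$ of the monodromy matrix, and we put $\kappa=2h-1$. Earlier blocks expand and later blocks contract.

If $\Gamma=\{x^*\}$, let $\kappa$ be the number of unstable eigenvalues. The characteristic polynomial of $DF(x^*)$ has positive coefficients, so $\kappa$ is even. Each block therefore either expands or contracts.

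There is $\Lambda\ge2$ such that
$$y\in\Gamma,\quad x\ne y,\quad |x-y|\ge\Lambda\operatorname{dist}(x,\Gamma)\quad\Longrightarrow\quad\chi^\pm(x-y)=\kappa. \tag{2}$$
For $\{x^*\}$ the premise never holds. For a periodic orbit, all chords and tangents are regular by periodicity. Their directions form a compact connected set, so $\chi^\pm=\kappa$ on a neighborhood of it. This gives (2).

Next, there are $T,\rho_0>0$ with the following property. Let $t\in[T,2T]$, and take two distinct solutions on $[0,t]$ that start or end within $\rho_0$ of one point of $\Gamma$. Their difference $v$ satisfies
$$\chi^+(v(t))>\kappa\Rightarrow|v(t)|<|v(0)|/\Lambda,\qquad \chi^-(v(0))<\kappa\Rightarrow|v(0)|<|v(t)|/\Lambda. \tag{3}$$
Indeed, by (F2) and semicontinuity, vectors with $\chi^+>\kappa$ have angle bounded below with the sum of the noncontracting blocks. Vectors with $\chi^-<\kappa$ have angle bounded below with the sum of the nonexpanding blocks. So (3) holds for the variational equation along $\Gamma$ when $T$ is large. If it failed for arbitrarily small $\rho_0$, a limit of normalized differences would violate it for that equation.

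*Step 2: comparison with $\Gamma$.* For $0<\rho<\rho_0/\Lambda$, define the relatively open set
$$V=\{x\in\mathcal C:\operatorname{dist}(x,\Gamma)<\rho\}\cup\{x\in\mathcal C\setminus\Gamma:\chi^+(x-y)\le\kappa\ \ \forall y\in\Gamma\}.$$
Let $x\in\overline V\setminus\Gamma$ and $t\in[T,2T]$. Suppose $\chi^+(\varphi_tx-\varphi_ty)>\kappa$ for some $y\in\Gamma$. Then $\chi^-(x-y)>\kappa$, so $x$ is not in the closure of the second set, and $\operatorname{dist}(x,\Gamma)\le\rho$. By (2), $|x-y|<\Lambda\rho$, and by (3), $|\varphi_tx-\varphi_ty|<\rho$.

Thus $\varphi_t(\overline V)\subset V$, and so $V=\mathcal C$. Letting $\rho\to0$, and repeating the argument in reversed time, we obtain
$$\chi^\pm(x-y)=\kappa\qquad(y\in\Gamma,\ x\in\mathcal C,\ x\ne y). \tag{4}$$
If $x^*\in\mathcal C$, take $\Gamma=\{x^*\}$. Then $\kappa$ is even, and (4) forces $\mathcal C=\{x^*\}$.

*Step 3: projection to the plane.* Suppose $x^*\notin\mathcal C$. By (F3), all limit sets in $\mathcal C$ are periodic orbits. By (4), they have the same $\kappa$.

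Suppose distinct points $x,y\in\mathcal C$ have $\chi^-(x-y)<\kappa$. Then $\chi^+(\varphi_tx-\varphi_ty)<\kappa$ for $t>0$. By (4), the pair cannot accumulate at two distinct points. Both solutions therefore approach one periodic orbit, and their difference tends to zero. This contradicts (3).

The case $\chi^+(x-y)>\kappa$ is excluded in reversed time. Hence all differences are regular, and $x\mapsto(x_1,x_2)$ is injective on $\mathcal C$.

*Step 4: the return map.* By (F1) and the absence of traps, each set $\{x\in\mathcal C:\chi^+(x-x^*)\le k\}$ is empty or equals $\mathcal C$. So $x-x^*$ is regular on $\mathcal C$, and the projection of $\mathcal C$ misses $(x_1^*,x_2^*)$. In particular, all zeros of $x_2-x_2^*$ are simple.

A periodic orbit cannot have $x_2>x_2^*$ throughout. Evaluating (1) at minima would give $x_n>x_n^*$. Evaluating it at maxima would then give $x_1<x_1^*$ and $x_2<x_2^*$. The opposite inequality is excluded likewise. Thus every periodic orbit in $\mathcal C$ crosses $\Sigma$, and every orbit in $\mathcal C$ crosses it in both time directions.

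Identify the compact set $\mathcal C\cap\Sigma$ with its $x_1$-coordinates, and let $P$ be its return map. Distinct orbit segments between consecutive crossings project to disjoint arcs. These join the two sides of the slit in the plane cut along the projection of $\Sigma$. Hence $P$ is increasing.

If $P(\sigma_0)>\sigma_0$, then $\{\varphi_t\sigma:t>0,\ \sigma>\sigma_0\}$ is a trap, with $T$ larger than every return time. The case $P(\sigma_0)<\sigma_0$ is symmetric. So $P$ is the identity. ∎

## III. A common period for diffusively coupled cells

Consider $N\ge2$ Goodwin cells with states $x^j$ and functions $p^j,f_i^j,g_i^j$. Write $X=(x^1,\dots,x^N)$ and $X_i=(x_i^1,\dots,x_i^N)^\top$. The cells are coupled by
$$(u^1,\dots,u^N)^\top=-LX_1, \tag{5}$$
where $L$ is the Laplacian of a weighted digraph with a spanning tree. Let $\pi$ be the probability vector with $\pi^\top L=0$, and put $m=\sum_j\pi_jx^j$.

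The *mixing time* $\tau$ is the least $t$ such that $\operatorname{osc}(e^{-tL}v)\le e^{-1}\operatorname{osc}v$ for all $v$. Since $e^{-tL}$ is stochastic,
$$\operatorname{osc}(e^{-tL}v)\le\min(1,e^{1-t/\tau})\operatorname{osc}v. \tag{6}$$
Multiplying $L$ by $c$ divides $\tau$ by $c$. The all-to-all coupling $u^j=c(m_1-x_1^j)$ has $\tau=1/c$ for every $N$.

**Assumption 2.** The pairs $(p^j,f_1^j)$ belong to a fixed family $\mathcal F$. Over this family, $p$, $|p'|$ and $f_1'$ are bounded by a constant $H$, and the derivatives are equicontinuous on compact subsets of $(0,\infty)$.

For example, $\mathcal F$ may consist of Hill functions with exponent at least 1 and linear or Michaelis–Menten degradations, with positive parameters in any compact set.

**Definition 1.** A network satisfying Assumption 2 is an *$\varepsilon$-network* if $\tau\le\varepsilon$ and the following functions have $C^1$ norm at most $\varepsilon$ on $[0,1/\varepsilon]$:
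$$\sum_j\pi_jp^j-p,\qquad\sum_j\pi_jf_1^j-f_1,\qquad f_i^j-f_i,\qquad g_{i-1}^j-g_{i-1}\qquad(i\ge2,\ 1\le j\le N).$$

In this section, constants depend only on the nominal cell and on $\mathcal F$.

**Lemma 2.** Under Assumption 1 there are a compact box $\mathcal B\subset(0,\infty)^n$ and a constant $C$ such that, for small $\varepsilon$, every nonnegative solution of every $\varepsilon$-network eventually satisfies
$$x^j\in\mathcal B,\qquad|x^j-m|\le C\varepsilon,\qquad|\dot m-F(m)|\le C\varepsilon. \tag{7}$$

*Proof.* The orthant is forward invariant, and $\max_jx_1^j$ grows at rate at most $H$. Bounding the other variables in turn shows that solutions exist for all $t\ge0$.

Define the seminorm $[v]=\sup_{t\ge0}e^{t/\tau}\operatorname{osc}(e^{-tL}v)$. It lies between $\operatorname{osc}v$ and $e\operatorname{osc}v$, and it decays at rate $1/\tau$ under $e^{-tL}$. The reaction terms $p^j-f_1^j$ lie between $-H(m_1+[X_1])$ and $H$. For $8H\tau\le1$, the quantity $Q=[X_1]-8H\tau(1+m_1)$ therefore obeys
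$$D^+Q\le-[X_1]/\tau+4H(1+m_1+[X_1])\le-Q/(2\tau).$$
So eventually
$$\operatorname{osc}X_1\le9H\varepsilon(1+m_1). \tag{8}$$

Choose successively $a_i>x_i^*$, and then $b_i\in(0,x_i^*)$, such that
$$g_{i-1}(a_{i-1})>f_i(a_i),\qquad p(a_n)<f_1(b_1),\qquad g_{i-1}(b_{i-1})<f_i(b_i)\qquad(i\ge2).$$
Call stage 1 *high* if $m_1\ge a_1$, and *low* if $m_1\le b_1$. Call stage $i\ge2$ high if all $x_i^j\ge a_i$, and low if all $x_i^j\le b_i$. By (8) and monotonicity, there is $\mu>0$ such that, for small $\varepsilon$:

- If stage $i-1$ is high, each $x_i^j\le a_i$ increases at rate at least $\mu$.
- If stage $i-1$ is low, each $x_i^j\ge b_i$ decreases at rate at least $\mu$.
- If stage $n$ is high and $m_1\ge b_1$, then $\dot m_1\le-\mu$.

We show by induction on $i$ that eventually $x_i^j\le R_i$ and $\operatorname{osc}X_i=O(\varepsilon)$, with constants $R_i$. Put $y_1=m_1$ and $y_i=\min_jx_i^j$ for $i\ge2$.

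While stage $i$ stays high, stages $i+1,\dots,n$ become and stay high in turn. Then stages $1,\dots,i-1$ become and stay low in turn. This takes time at most $(\sum_la_l+\sum_{l<i}R_l)/\mu$, after which $y_i$ decreases at rate at least $\mu$. The growth rate of $y_i$ is bounded, by $H$ for $i=1$ and by the induction hypothesis otherwise. So eventually $y_i\le R_i-1$ for a constant $R_i$.

For $i=1$, (8) completes the step. For $i\ge2$, compare the cells with the largest and smallest $x_i^j$. Monotonicity of $f_i^j$ gives
$$D^+\operatorname{osc}X_i\le O(\varepsilon)-\Big(\min_{[0,R_i]}f_i'\Big)\min(1,\operatorname{osc}X_i),$$
which completes the induction.

The last two estimates in (7) follow from Definition 1. Finally, $\dot m_1\ge p(R_n)-f_1(m_1)-O(\varepsilon)$ gives a positive ultimate lower bound for $m_1$. This bound propagates along the chain. ∎

We next estimate increments. For $\Delta\in(\mathbb R^n)^N$, write $\bar\Delta=\sum_j\pi_j\Delta^j$ and $\|\Delta\|=\max_j|\Delta^j|$. Let $2\alpha$ be the minimum of the $f_i'$ on $\mathcal B$, and let $\alpha/\varrho$ be the maximum of the $g_i'$ there. Put
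$$W(\Delta)=\sum_{i=1}^n\varrho^{\,i-1}\operatorname{osc}\Delta_i .$$
Then $\|\Delta\|$ is comparable to $|\bar\Delta|+W(\Delta)$, uniformly in $N$. The symbol $o(\cdot)$ will refer to an arbitrary sequence of $\varepsilon$-networks with $\varepsilon\to0$.

**Lemma 3.** Fix $T>0$. Let two solutions satisfy (7) on $[0,T]$, with means $o(1)$-close to a nominal solution $\varphi_t(\sigma)\in\mathcal B$. Let $\Delta$ be their difference, or a solution of the variational equation along one of them. Then, uniformly on $[0,T]$,
$$\begin{aligned}W(\Delta(t))&\le e^{-\alpha t}W(\Delta(0))+o(\|\Delta(0)\|),\\ \bar\Delta(t)&=D\varphi_t(\sigma)\bar\Delta(0)+O(W(\Delta(0)))+o(\|\Delta(0)\|).\end{aligned}$$

*Proof.* The increment solves $\dot\Delta^j=A^j\Delta^j-(L\Delta_1)_je_1$ with uniformly bounded matrices $A^j(t)$. Hence $\|\Delta(t)\|=O(\|\Delta(0)\|)$. Put $A=DF(\varphi_t\sigma)$. Rows $2,\dots,n$ of each $A^j-A$ are $o(1)$. By equicontinuity, $\sum_j\pi_jA^j=A+o(1)$.

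Variation of constants and (6) give
$$\operatorname{osc}\Delta_1(t)\le\min(1,e^{1-t/\tau})\operatorname{osc}\Delta_1(0)+O(\tau\|\Delta(0)\|).$$
The remaining part $\widetilde W=W-\operatorname{osc}\Delta_1$ satisfies
$$D^+\widetilde W\le-\alpha\widetilde W+\alpha\operatorname{osc}\Delta_1+o(\|\Delta\|).$$
Integration proves the first estimate. The second follows from $\dot{\bar\Delta}=A\bar\Delta+O(W)+o(\|\Delta\|)$. ∎

**Theorem 1.** Fix a nominal cell satisfying Assumption 1 and a family $\mathcal F$ as in Assumption 2. There are $\varepsilon_*,C>0$ such that every $\varepsilon$-network with $\varepsilon\le\varepsilon_*$, of any size, has the following properties.

1. Every nonnegative solution is bounded, and $\limsup_{t\to\infty}\max_{j,k}|x^j-x^k|\le C\varepsilon$.
2. Its $\omega$-limit set is a single equilibrium or a single periodic orbit. On such an orbit, all cells have the same least period.
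3. If $x^*$ is unstable, the limit is a nonconstant periodic orbit for Lebesgue almost every initial condition.

*Proof.* Claim 1 is Lemma 2. Suppose claim 2 fails for solutions $X$ of a sequence of $\varepsilon$-networks with $\varepsilon\to0$.

*Step 1: the limiting set.* The sets of limit points of the means $m(t)$, as $t\to\infty$, are compact connected subsets of $\mathcal B$. Along a subsequence they converge in the Hausdorff metric to a compact connected set $\mathcal C$.

Discard an initial time interval in each network. Then (7) holds, and $m$ stays $o(1)$-close to $\mathcal C$. It also comes $o(1)$-close to every point of $\mathcal C$ at arbitrarily late times. By (7), $m$ follows nominal solutions up to $o(1)$ on bounded time intervals. Hence $\mathcal C$ is invariant.

Suppose $V$ is a forward trap of $\mathcal C$. Then $V'=\bigcup_{T\le t\le2T}\varphi_t(\overline V)$ is a compact subset of $V$. If $m(t)$ is sufficiently near $V'$, then $m(t+s)$ is $o(1)$-close to $V'$ for all $s\in[T,2T]$. By iteration, $m$ stays near $V'$ forever and cannot return near $\mathcal C\setminus V$, a contradiction. Backward traps are excluded in the same way, starting from arbitrarily late times. So Lemma 1 applies.

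*Step 2: linearized return maps.* Suppose first that $\mathcal C$ consists of periodic orbits. For $\sigma\in\mathcal C\cap\Sigma$, let $T(\sigma)$ be the period, and $B(\sigma)$ the derivative of the nominal return map to $\Sigma$. Both are continuous in $\sigma$.

By (F2), only the block $W_h$ containing the velocity can carry multipliers of modulus one. If it is a plane, the variational flow transports it through planes of regular vectors. These project isomorphically onto the first two coordinates, so the monodromy preserves the orientation of $W_h$; compare [10, Corollary 3.1]. Its second multiplier is therefore positive.

Thus either $B(\sigma)$ is hyperbolic, or its only eigenvalue on the unit circle is a simple eigenvalue 1. In the latter case the eigenvector $\xi(\sigma)$ spans $W_h\cap\{v_2=0\}$. It is regular, so we can normalize it by $\xi_1(\sigma)=1$.

The set $\mathcal C\cap\Sigma$ is connected, being a continuous image of $\mathcal C$. If it has more than one point, its points are non-isolated fixed points, and every $B(\sigma)$ has the eigenvalue 1. In all cases, therefore, the stable, central and unstable spectral projections depend continuously on $\sigma$.

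*Step 3: successive returns of the network.* For small $\varepsilon$, the mean crosses $\Sigma$ transversally at times $t_0<t_1<\cdots$. Put $T_k=t_{k+1}-t_k$. There are points $\sigma_k\in\mathcal C\cap\Sigma$ such that, uniformly in $k$,
$$m(t_k)=\sigma_k+o(1),\qquad T_k=T(\sigma_k)+o(1),\qquad\sigma_{k+1}=\sigma_k+o(1).$$
Put $Y_k=X(t_{k+1})-X(t_k)$, $d_k=\bar Y_k$ and $w_k=W(Y_k)$.

Apply Lemma 3 to $\Delta(t)=X(t_{k+1}+t)-X(t_k+t)$, and note that
$$Y_{k+1}=\Delta(T_k)+\int_{t_{k+1}+T_k}^{t_{k+2}}\dot X\,dt .$$
Lemma 3 also applies to the bounded variation $\dot X$ on unit time intervals. It shows that eventually $W(\dot X)=o(1)$. After a further time shift, the integrand therefore equals $F(\sigma_k)+o(1)$ in every cell.

The second entry of $d_{k+1}$ vanishes, so
$$T_{k+1}-T_k=-\bar\Delta_2(T_k)/(F_2(\sigma_k)+o(1)).$$
Up to $o(\|Y_k\|)$, the integral thus projects $\bar\Delta(T_k)$ along $F(\sigma_k)$ onto $\{v_2=0\}$ and leaves $W$ unchanged. For a constant $\theta<1$, we obtain
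$$d_{k+1}=B(\sigma_k)d_k+O(w_k)+o(\|Y_k\|),\qquad w_{k+1}\le\theta w_k+o(\|Y_k\|). \tag{9}$$

*Step 4: summability of the increments.* Increase $\theta<1$ until it exceeds the moduli of all stable eigenvalues of the $B(\sigma)$, and of the reciprocals of all unstable ones. With $\Pi_s,\Pi_u$ the spectral projections of $B=B(\sigma_k)$, put
$$U_k=\sum_{l\ge0}\theta^{-l}|B^{-l}\Pi_ud_k|,\qquad S_k=\sum_{l\ge0}\theta^{-l}|B^l\Pi_sd_k|+Mw_k .$$
Let $J_k\xi(\sigma_k)$ be the central component of $d_k$, with $J_k=0$ in the hyperbolic case. Put $E_k=U_k+|J_k|+S_k$.

Given $\eta>0$, choose the weight $M$ large and then $\varepsilon$ small. By (9) and continuity in $\sigma$,
$$U_{k+1}\ge U_k/\theta-\eta E_k,\qquad|J_{k+1}-J_k|\le\eta E_k,\qquad S_{k+1}\le\theta S_k+\eta E_k. \tag{10}$$

Fix $\beta\in(0,1)$ so small that $U_k,S_k\le2\beta|J_k|$ forces the first entry of $d_k$ to lie within $|J_k|/2$ of $J_k$. This choice is independent of $M$. Take $\eta$ small in terms of $\beta$ and $\theta$. We use the familiar three-mode alternative; compare [14].

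Suppose $U_k>\beta(|J_k|+S_k)$ for some $k$. Then
$$U_{k+1}\ge(1/\theta-2\eta/\beta)U_k>(1+4\eta)U_k>\beta(|J_{k+1}|+S_{k+1}).$$
The inequality persists and $U_k$ grows exponentially, contradicting boundedness. Hence $U_k\le\beta(|J_k|+S_k)$ for all $k$.

If $S_k\ge\beta|J_k|$ for all $k$, then $E_k\le4S_k/\beta$ and $S_{k+1}\le(\theta+4\eta/\beta)S_k$. So $\sum E_k<\infty$.

Otherwise $S_k<\beta|J_k|$ for some $k$. Then $E_k\le4|J_k|$, and
$$J_{k+1}/J_k\ge1-4\eta,\qquad S_{k+1}\le(\theta\beta+4\eta)|J_k|<\beta|J_{k+1}|.$$
This inequality also persists, and $J_k$ keeps its sign. The increments of the bounded sequence $m_1(t_k)$ then have that sign and size at least $|J_k|/2$. Again $\sum E_k<\infty$.

So $X(t_k)$ converges. The $T_k$ are bounded above and away from zero, so the limit lies on a periodic orbit, which is the $\omega$-limit set. Over one period, each cell stays $o(1)$-close to a nominal orbit in $\mathcal C$ traversed once. If a cell had a smaller least period, that nominal orbit would almost close up after between a third and a half of its period. By compactness, this is impossible for small $\varepsilon$.

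*Step 5: the equilibrium.* If $\mathcal C=\{x^*\}$, put $Y_k=\dot X(k)$. Lemma 3 gives (9) with the hyperbolic matrix $B=e^{DF(x^*)}$. By Step 4, $\dot X$ decays exponentially, so $X$ tends to an equilibrium. Both cases contradict the choice of $X$, which proves claim 2.

Now let $x^*$ be unstable. By (7), at every network equilibrium all cells are $o(1)$-close to $x^*$. Inequalities (10) therefore hold for its variational equation. An initial variation with $U_0>0=S_0$ grows exponentially. So, for small $\varepsilon$, every equilibrium is linearly unstable.

By the center-stable manifold theorem [15], each equilibrium has a neighborhood in which the points that stay forever form a null set. Countably many such neighborhoods cover the equilibria, and preimages of null sets under the flow are null. This proves claim 3. ∎

## IV. Arbitrary dynamics near zero-order degradation

We now show that $\varepsilon_*$ cannot be chosen independently of the nominal cell. Consider the cells
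$$\dot x=p(z)-x+u,\qquad\dot y=x-y,\qquad\dot z=y+K\gamma(y)-\frac{\nu z}{K+z},\qquad p(z)=\frac{4\nu}{3+z^2}, \tag{11}$$
with $\gamma\in C_c^\infty(0,\infty)$. For small $K>0$ these are Goodwin cells. We call the cell with $\gamma=0$ *standard*.

For $K=0$, $u=0$ and $z>0$, the variable $w=z-1$ obeys
$$\dddot w+2\ddot w+\dot w=-\tfrac\nu2w+\tfrac\nu8w^3+O(w^4).$$
At $\nu=4$ the eigenvalues are $\pm i$ and $-2$. There is no quadratic term, and the Hopf amplitude equation is, to leading order,
$$\dot a=\tfrac1{10}\big(\tfrac\nu2-2-\tfrac38a^2\big)a .$$
The bifurcation is supercritical. Fix $\nu$ slightly above 4. Then there is a positive, hyperbolic, attracting cycle $\Gamma$, of period $T_0$, on which $y$ and $z$ each have exactly two critical points. Let $\langle\cdot\rangle$ denote the time average over $\Gamma$. For small $K$, the standard cell satisfies Assumption 1.

Add $\epsilon\,p(z+s)$ to $\dot x$ in the system with $K=0$, and average $\gamma(y)$ over the perturbed cycle. Let $G_\gamma(s)$ be the derivative of this average at $\epsilon=0$. It is linear in $\gamma$. It measures the influence of a cell whose repressor level is offset by $s$.

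**Lemma 4.** For infinitely many positive integers $q$, there is $\gamma\in C_c^\infty(0,\infty)$ such that $R^qG_\gamma(R\omega)\to\omega^{-q}$ in $C^1[\frac12,2]$ as $R\to\infty$.

*Proof.* Let $F_0$ be the field for $K=0$, and $A=DF_0$ along $\Gamma$. Since $\Gamma$ is hyperbolic and $\langle\gamma'(y)\dot y\rangle=0$, the Fredholm alternative gives a unique periodic solution of
$$-\dot\lambda=A^\top\lambda+\gamma'(y)e_2,\qquad\langle\lambda^\top F_0\rangle=0 .$$
Rescale the perturbed cycle to period $T_0$. Its derivative $\psi$ with respect to $\epsilon$ is periodic and satisfies $\dot\psi=A\psi+p(z+s)e_1+\mathrm{const}\cdot F_0$. Integration by parts gives
$$G_\gamma(s)=\langle\gamma'(y)\psi_2\rangle=\langle\lambda_1p(z+s)\rangle=\int p(z+s)\,d\mu_\gamma(z). \tag{12}$$
Here $\mu_\gamma$ is the image of the signed measure $\lambda_1dt/T_0$ under $t\mapsto z(t)$.

We claim that the space of these measures is infinite-dimensional. Otherwise it is closed. Since $\lambda$ depends continuously on $\gamma'(y(\cdot))\in L^1$, the space then contains the measure $\mu^\vartheta$ corresponding to $\gamma'=\mathbf 1_{y>\vartheta}$, for each $\vartheta\in(\nu,\max_\Gamma y)$.

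For this choice, the equations
$$\dot\lambda_1=\lambda_1-\lambda_2,\qquad\dot\lambda_2=\lambda_2-\lambda_3-\gamma'(y)$$
show that $\lambda_1$ is $C^1$, and smooth except for jumps of $\ddot\lambda_1$ at the two times when $y=\vartheta$. Both times lie in the rising phase of $z$, because $\dot z=y-\nu$. So, inside the range of $z$, the density of $\mu^\vartheta$ fails to be $C^2$ at exactly two points. Different values of $\vartheta$ give disjoint pairs of points. The $\mu^\vartheta$ are therefore linearly independent, a contradiction.

A nonzero measure on a compact interval has a first nonzero moment. In an infinite-dimensional space of measures, its index $l$ takes infinitely many values. We have
$$p^{(k)}(s)\sim(-1)^k4\nu(k+1)!\,s^{-k-2}\qquad(s\to\infty).$$
Taylor's formula in (12) then gives $G_\gamma(s)\sim Cs^{-q}$ and $G_\gamma'(s)\sim-qCs^{-q-1}$, with $q=l+2$ and $C\ne0$. Divide $\gamma$ by $C$. ∎

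An invariant manifold is *normally attracting* if it is normally hyperbolic with no unstable normal direction. We use two standard results [15], [16].

- **(P)** A compact, normally attracting $C^1$ manifold without boundary, invariant under a flow or diffeomorphism, persists under $C^1$-small perturbations. The new manifold is $C^1$-close, normally attracting, and the largest invariant set in a fixed neighborhood.
- **(S)** Let a smooth system depend on a small parameter. Suppose that at parameter zero it has a compact smooth family of equilibria or periodic orbits that attracts exponentially in the transverse directions. Then this family continues to a locally invariant, exponentially attracting manifold, which is $C^3$ jointly in the point and the parameter.

**Theorem 2.** Let $v$ be a smooth vector field on a compact manifold $\mathcal M$ without boundary, and let $\eta>0$. There are $N$ and functions $\gamma_1,\dots,\gamma_N\in C_c^\infty(0,\infty)$, at most $\eta N$ of them nonzero, such that the following holds for all small $K>0$.

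1. Each uncoupled cell (11) with $\gamma=\gamma_j$ has a hyperbolic attracting cycle of period $T_0+O(K)$.
2. Let $L_0$ be the Laplacian of a strongly connected balanced digraph on $N$ nodes. For all $c\ge c_0(K,L_0)$, the network with $L=cL_0$ has a compact, normally attracting invariant manifold $\mathcal A$ in the positive orthant. A global cross-section of $\mathcal A$ can be identified with $\mathcal M$ so that an iterate of the return map is $\eta$-close in $C^1$ to the time-one map of $v$.

The proof follows the general strategy of realizing vector fields on invariant manifolds [17]. Its first step adapts a device from recurrent neural networks [18]. For a different realization theorem, with identical nodes and a specially chosen diffusive coupling, see [19].

*Proof.* We make finitely many successive approximations. Each is taken accurate enough for (P) to apply and for the total error to stay below $\eta$.

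*Step 1: an additive system.* Embed $\mathcal M$ in the open unit ball of some $\mathbb R^d$. Extend $v$ so that $\mathcal M$ is normally attracting, and approximate the extension in $C^1$ by a polynomial field $\tilde v$.

Powers of linear forms span the polynomials. So there are unit vectors $b_1,\dots,b_M$ spanning $\mathbb R^d$ such that, for each $\rho>0$,
$$\xi+\rho\tilde v(\xi)=\sum_{k=1}^Mh_k(b_k^\top\xi)$$
with vector polynomials $h_k$. Let $B$ have rows $b_k^\top$, and consider $\dot\zeta=-\zeta+B\sum_kh_k(\zeta_k)$ on $\mathbb R^M$. The subspace $\zeta=B\xi$ is invariant and carries the flow of $\rho\tilde v$. The quotient contracts at rate 1. For small $\rho$, our manifold is therefore normally attracting in $\mathbb R^M$. It lies in $(-1,1)^M$.

Translate $\zeta_k$ by $3k$, so that the coordinates range over disjoint intervals. After one more $C^1$ approximation, the system takes the form
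$$\dot\zeta_j=-\zeta_j+\sum_{k=1}^MQ_j(\zeta_k),\qquad 1\le j\le M, \tag{13}$$
with polynomials $Q_j$ of degree at most some $D$.

*Step 2: approximation by responses.* Consider fields of the form
$$V_j^\infty(s)=-\frac\nu R+\Big\langle\frac\nu{z+s_j}\Big\rangle+\sum_{k=1}^MG_{\tilde\gamma_j}(s_k), \tag{14}$$
in the coordinates $s_j=R(1+r\zeta_j)$.

Take $D+1$ exponents $q$ from Lemma 4. By the Vandermonde determinant, the functions $\omega^{-q}$ have independent Taylor polynomials of degree $D$ at $\omega=1$. For each $l\le D$, some combination of them thus equals $(\omega-1)^l+O((\omega-1)^{D+1})$. Hence, for small $r$, there are combinations $P_j$ with
$$P_j(1+r\zeta)=Q_j(\zeta)+O(r)\quad\text{in }C^1[2,3M+1].$$

Fix such an $r$. By Lemma 4 and linearity, choose $\tilde\gamma_j$, depending on $R$, so that $\frac R{\nu r}G_{\tilde\gamma_j}(R\,\cdot)\to P_j$ in $C^1$ as $R\to\infty$. Then, in $C^1$,
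$$\frac R{\nu r}V_j^\infty\longrightarrow-\frac{\zeta_j}{1+r\zeta_j}+\sum_kP_j(1+r\zeta_k).$$
For small $r$ and then large $R$, the system $\dot s=V^\infty(s)$ is therefore as close as we wish to (13), after rescaling time by $\nu/R^2$.

*Step 3: the population.* Let cells $M+1,\dots,N$ be standard. The formal limit $c\to\infty$ of the network is
$$\dot x=\frac1N\sum_jp(z^j)-x,\qquad\dot y^j=x-y^j,\qquad\dot z^j=y^j+K\gamma_j(y^j)-\frac{\nu z^j}{K+z^j}. \tag{15}$$
It preserves the subspace on which all $y^j$ equal $y$ and all standard cells have $z^j=z$. On this subspace, with $s_j=z^j-z$ for $j\le M$,
$$\begin{aligned}\dot x&=p(z)-x+\frac1N\sum_{k=1}^M\big(p(z+s_k)-p(z)\big),\qquad\dot y=x-y,\qquad\dot z=y-\frac{\nu z}{K+z},\\ \dot s_j&=K\Big[\gamma_j(y)+\frac\nu{K+z+s_j}-\frac\nu{K+z}\Big].\end{aligned} \tag{16}$$

For $K=0$, the offsets $s$ are constant. For large $N$, the first three equations have an attracting cycle near $\Gamma$, smooth in $(s,1/N)$. Let $T_N(s)$ be its period, and let $V_j^N(s)$ be the average over it of the bracket in (16), taken at $K=0$.

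Near the range of $y$, set
$$\gamma_j=N\big(\tilde\gamma_j-\langle\tilde\gamma_j(y)\rangle\big)+MG_{\tilde\gamma_j}(0)+\langle\nu/z\rangle-\nu/R,$$
and cut off smoothly elsewhere. By the definition of $G$, we have $V^N\to V^\infty$ and $T_N\to T_0$ in $C^1$ on the relevant compact box. Fix $N\ge M/\eta$ large. The field $T_NV^N$ then has a normally attracting copy of $\mathcal M$. On it, the time-$t_1$ map approximates the time-one map of $v$, where $t_1=R^2/(\nu\rho T_0)$.

*Step 4: small $K$.* By (S), the family of cycles continues to an attracting manifold of (16). On a cross-section of this manifold, the return map is
$$s\mapsto s+KT_N(s)V^N(s)+O(K^2)\quad\text{in }C^1 .$$
This is an Euler scheme. Its $\lfloor t_1/K\rfloor$-th iterate converges in $C^1$ to the time-$t_1$ map of $T_NV^N$.

By (P), the iterate has a normally attracting copy of $\mathcal M$. The return map commutes with its iterate and is close to the identity. By maximality in (P), it preserves this copy. The orbits through the copy form the required invariant manifold for (16).

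The tangential exponential rates on this manifold are at most $C_vK/t_1$, where $C_v$ depends only on $v$ and $T_0$. System (15) has further normal directions. Differences of the $y^j$ decay at rate 1. When these vanish, differences between the standard $z^j$ decay at rate $K\nu/(K+z)^2$. This is at least $C_0K$, with $C_0>0$ depending only on $\Gamma$. We may take $R$ in Step 2 so large that $C_v/t_1<C_0$. The manifold is then normally attracting for (15).

*Step 5: large $c$.* Fix $K$. In the fast time $ct$ and at $1/c=0$, the set $x^1=\dots=x^N$ is an exponentially attracting manifold of equilibria. By (S), compact parts of it persist for all large $c$. Since the graph is balanced, the flow on the persisting manifold is $C^1$-close to (15). A last application of (P) proves claim 2.

Claim 1 holds because each uncoupled cell is an $O(K)$ perturbation of $F_0$ near $\Gamma$. ∎

**Corollary 1.** There are $N$ and $\gamma_1,\dots,\gamma_N$ such that, for all small $K$ and all $c\ge c_0(K)$, the all-to-all network of cells (11) has the following property. On a nonempty open set of initial conditions, almost no solution tends to an equilibrium or a periodic orbit. Consequently, if the standard cell is nominal and its first reaction belongs to $\mathcal F$, any admissible $\varepsilon_*$ in Theorem 1 is $O(K)$.

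*Proof.* Let $v$ generate an Anosov flow. Its time-one map has an invariant expanding cone field, and so does every $C^1$-close map. For small $\eta$, every orbit on $\mathcal A$ therefore has an exponentially growing variation. In particular, all periodic orbits on $\mathcal A$ are linearly unstable, and $\mathcal A$ contains no equilibrium.

Apply the center-stable argument from Theorem 1 to the fixed points of each iterate of the return map near $\mathcal A$. Only a null subset of the open basin of $\mathcal A$ converges to periodic orbits. For large $c$, the network is a $CK$-network with $C$ independent of $K$. Hence $\varepsilon_*<CK$. ∎

**Remark 1.** Near $\Gamma$, the secant gain of the last reaction is of order $1/K$. The tolerance is therefore at most a constant times the reciprocal of this gain. The irregular motion is slow and is carried by the repressor levels of $M$ cells, while the exchanged species stays almost synchronized.

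## V. Example: a population of circadian clocks

Consider the circadian cell of [2], which is also the example in [4]:
$$\begin{aligned}\dot X&=\frac{\nu_1K_1^h}{K_1^h+Z^h}-\frac{\nu_2X}{K_2+X}+u,\\ \dot Y&=k_3X-\frac{\nu_4Y}{K_4+Y},\qquad\dot Z=k_5Y-\frac{\nu_6Z}{K_6+Z}.\end{aligned} \tag{17}$$
At a steady state, the last two equations make $X$ an increasing function of $Z$ that vanishes at zero. The Hill term decreases to zero, so an equilibrium always exists.

Let $a_1,a_2,a_3$ be the degradation slopes at the equilibrium, and put $q=k_3k_5|p'(Z^*)|$. By the Routh–Hurwitz criterion, Assumption 1 holds unless $q$ equals
$$q_0=(a_1+a_2)(a_1+a_3)(a_2+a_3),$$
and the equilibrium is unstable when $q>q_0$. Thus (17) can serve as the nominal cell in Theorem 1 for all positive parameters with $h\ge1$ and $q\ne q_0$.

The published values are $h=4$, all $K_i=1$, $\nu_1=k_3=k_5=0.7$ and $\nu_2=\nu_4=\nu_6=0.35$. Then $Z^*$ solves $Z^5=13Z+8$, which gives
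$$Z^*\approx2.029,\qquad q\approx0.0356>q_0\approx0.0349 .$$

Now multiply $\nu_1$ and $\nu_2$ in cell $j$ by a factor $\lambda_j\in[\frac12,\frac32]$, with mean 1 over the population. The periods of the linearized uncoupled cells run from about 29 h at $\lambda_j=\frac12$ to about 21 h at $\lambda_j=\frac32$. Cells with $\lambda_j>1.05$ have a stable equilibrium.

Couple the cells by $u^j=c(\bar X-X^j)$, where $\bar X$ is the population mean. By Theorem 1, there is a threshold $c_*$, independent of $N$ and the $\lambda_j$, above which almost every solution tends to a periodic orbit with one period for all cells. The conclusion survives sufficiently small independent changes of all parameters in all cells.

## VI. Concluding remarks

Theorem 1 shows that strong diffusion averages out even large differences in the exchanged reaction. If the other reactions differ little and the nominal equilibrium is hyperbolic, the whole population obeys the same Poincaré–Bendixson alternative as one cell. Theorem 2 shows that differences in a reaction whose product is not exchanged act otherwise. Near zero-order degradation, that product integrates the mismatch, and arbitrarily small differences can produce chaos.

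Several questions remain. The constant $\varepsilon_*$ comes from compactness and is not explicit, and the limiting periodic orbit is not claimed to be unique. Theorem 2 perturbs a synthesis function; we do not know whether varying only the constants in (17) suffices. Finally, neither theorem covers coupling through a separate neuropeptide, as in [2].
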